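\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\rightsquigarrow}
\newcommand{\s}{\mathsf{s}}

\begin{document}

\title[What parabolic Neural PDEs can learn]{Order and braids: what parabolic Neural Partial Differential Equations can learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Training a convolutional network of parabolic type means choosing the coefficients of one scalar parabolic equation so that it carries many initial data to their targets. Bensoussan, Tran and Wang formulated this control problem and pointed out that it lacks an approximation theory.

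We determine the closure of the reachable set for any number of samples in $L^2(\R^d)$, in any dimension and any time, under a necessary and sufficient condition on the activation. For $d\ge2$, the comparison principle is the only obstruction. The network approximates on compact sets precisely the continuous order-preserving operators that fix zero, and the infimum of the training loss is the value of an isotonic regression. For $d=1$, a generic task can be learned if and only if the positive braid drawn by the targets is a reduction of the braid drawn by the inputs. This is strictly more restrictive than Sturm's theorem on sign changes.

These results require only $d+2$ scalar controls and a sign. With bounded measurable coefficients, learnable targets that are smooth and nondegenerate on a compact set are reached exactly on that set.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

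A residual neural network is a long composition of simple maps, and its depth can be read as time. When the layers are convolutions with small stencils, the continuous model is a partial differential equation whose coefficients are the weights. Ruthotto and Haber \cite{RH} used this observation to design networks of parabolic and hyperbolic type.

Bensoussan, Tran and Wang \cite{BTW} let the coefficients depend on space and time and posed training as a control problem, in which a single equation has to carry $S$ inputs to $S$ targets. In the parabolic case they derived an optimality system and proved an existence theorem for minimizers. They left open when the minimum is zero. They also observed that these networks lack the universal approximation theorems that support standard architectures.

The closest controllability results concern one trajectory. Cannarsa, Floridia and Khapalov \cite{CFK} steer a one-dimensional solution approximately between states with the same pattern of sign changes. Khapalov \cite{Kh} treats states that vanish on finitely many hyperplanes. Duca, Pozzoli and Urbani \cite{DPU} obtain small-time approximate controllability between states of the same sign with finitely many bilinear controls, and Hrinca \cite{Hr} steers one state exactly through the diffusion coefficient.

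Several trajectories face further obstructions. Ordered solutions stay ordered. In one dimension, the number of crossings of two solutions cannot increase \cite{An}. Ghrist, van den Berg and Vandervorst \cite{GVV,GV} showed that the graphs of several solutions form a positive braid, which the flow can only simplify. A theory of learning needs to know whether this list is complete.

We prove that it is. Theorem \ref{thm:main} describes the closure of the reachable set of any finite family of $L^2$ data. Theorem \ref{thm:universal} is the resulting universal approximation theorem. For $d\ge2$ it is a converse to the comparison principle: every continuous order-preserving operator that fixes zero, however nonlocal, is a limit of time-$T$ maps of the network. In Section \ref{sec:braids} we express the one-dimensional answer as a decidable relation between braids. We also give a classification task with five samples that is compatible with Sturm's theorem and that no one-dimensional network solves. Section \ref{sec:exact} upgrades approximation to exact interpolation on compact sets.

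{\it The aim of this work is to identify all the constraints that parabolicity places on approximation by a scalar network.}

The construction uses the heat flow to read a function at finitely many points and to spread each value over a Voronoi cell. The cells then act as registers, which can be copied, moved and averaged. For $d\ge2$ registers can pass one another, whereas on a line they cannot. We take from bilinear control \cite{DN,DPU,BP} the conjugation of a short free evolution by large multipliers, and the fact that maps reachable in small time form a closed semigroup. The max--min formula \eqref{eq:maxmin} is the one behind monotone networks \cite{Si,DV}.

For Neural ODEs, interpolation and universal approximation are well developed \cite{CLT,LLS,RZ}, and our use of the Chow--Rashevskii theorem follows \cite{CLT}. Chen, He and Tai \cite{CHT} prove universality for flows on function spaces with several channels, nonlocal linear layers, and linear maps before and after the flow. The equation studied here has none of these. Blessing, Schmocker and Sgarabottolo \cite{BSS} go in the opposite direction and approximate convex monotone semigroups by neural operators.

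\section{Neural Partial Differential Equations}

\subsection{From the network to a control problem}

Write $L^2=L^2(\R^d)$, with norm $\|\cdot\|$. Fix a Lipschitz activation $\sigma$ and a constant $\delta$ with $\sigma(\delta)=0$, and put
\[
f(s)=\sigma(s+\delta).
\]
The parabolic network is
\begin{equation}\label{eq:pde}
\partial_tm-\nabla\cdot(\beta\nabla m)+\alpha\cdot\nabla m+\theta m=\kappa\,\sigma(\gamma m+\delta)\qquad\text{on }\R^d\times(0,T).
\end{equation}
This is the equation of \cite{BTW} with one difference. The discrete layer there has a diagonal output weight, which is absorbed into $\sigma$ in the passage to the PDE. We keep it as the coefficient $\kappa$; Remark \ref{rem:sharp} explains why.

\begin{definition}
A control $(\alpha,\beta,\gamma,\theta,\kappa)$ is \emph{admissible} if its entries are bounded measurable functions of $(x,t)$ and $\beta$ is symmetric and uniformly positive definite. The bounds may depend on the control. It is \emph{elementary} if
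\[
\beta=I,\qquad \alpha=a(t),\qquad \theta=p(t)e^{-|x|^2},\qquad \gamma=\gamma(t),\qquad \kappa=\kappa(t)\in\{-1,1\},
\]
where $a,p,\gamma,\kappa$ are piecewise constant with finitely many pieces.
\end{definition}

We use the following standard facts \cite{LSU}. For an admissible control and $m(0)\in L^2$, equation \eqref{eq:pde} has a unique weak solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$. The \emph{network map} $\Phi:m(0)\mapsto m(T)$ is Lipschitz on $L^2$ and fixes $0$. It preserves order, as one sees by testing the equation for a difference of solutions against its positive part.

Given inputs $U=(u_1,\dots,u_S)$ and targets $V=(v_1,\dots,v_S)$ in $(L^2)^S$, the training loss is
\begin{equation}\label{eq:loss}
\|\Phi(U)-V\|^2=\sum_{i=1}^S\|\Phi(u_i)-v_i\|^2 .
\end{equation}
Since $\Phi(0)=0$, we always add the sample $u_0=v_0=0$.

\subsection{From samples to words}

A \emph{letter} is a vector $z=(z(1),\dots,z(S))\in\R^S$, with the convention $z(0)=0$. A \emph{word} is a nonempty finite sequence of letters. A letter $y$ is \emph{between} $z$ and $z'$ if, for $0\le i,j\le S$,
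\[
z(i)\le z(j)\ \text{ and }\ z'(i)\le z'(j)\quad\Longrightarrow\quad y(i)\le y(j).
\]
Convex combinations of $z$ and $z'$ are examples. We say that $z$ \emph{refines} $y$ if $y$ is between $z$ and $z$. One word is \emph{derived} from another if it is obtained from it by finitely many of the following moves:
\begin{enumerate}
\item[(M1)] delete a letter, or repeat a letter;
\item[(M2)] replace two adjacent letters $z,z'$ by $z,y,z'$, where $y$ is between $z$ and $z'$.
\end{enumerate}
These moves allow a letter to be replaced by any letter that it refines.

At a Lebesgue point $x$ of $U$, the letter $U(x)$ is the limit of the averages of $U$ over balls centered at $x$. For $d=1$, a word is \emph{sampled} from $U$ if it equals $(U(x_1),\dots,U(x_n))$ for some Lebesgue points $x_1<\dots<x_n$.

\begin{definition}
For $U,V\in(L^2)^S$, the relation $V\preceq U$ means the following.
\begin{itemize}
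\item If $d\ge2$: for $0\le i,j\le S$, if $u_i\le u_j$ a.e., then $v_i\le v_j$ a.e.
\item If $d=1$: every word sampled from $V$ is derived from some word sampled from $U$.
\end{itemize}
\end{definition}

\begin{lem}\label{lem:step}
Every $U\in(L^2)^S$ is a limit in $L^2$ of step functions $\sum_kU(x_k)\one_{Q_k}$, where the $Q_k$ are the open cells of a uniform grid on a cube and $x_k\in Q_k$ is a Lebesgue point.
\end{lem}

\begin{proof}
Let $U_k$ be the average of $U$ over $Q_k$. Choose $x_k$ so that $|U(x_k)-U_k|^2$ is at most the average of $|U-U_k|^2$ over $Q_k$. The error is then at most $2\|U-\sum_kU_k\one_{Q_k}\|$, which tends to zero as the grid becomes large and fine.
\end{proof}

\section{Simultaneous Control of Parabolic Equations}

\begin{assumption}\label{asp}
There is no $\lambda\in\R\setminus\{0,1\}$ such that $f(\lambda s)=\lambda f(s)$ for all $s\in\R$.
\end{assumption}

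This holds for ReLU with any $\delta<0$, and for GELU, SiLU and ELU with $\delta=0$.

\begin{thm}\label{thm:main}
Let Assumption \ref{asp} hold, and let $d,S\ge1$, $T>0$ and $U,V\in(L^2)^S$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item The infimum of \eqref{eq:loss} over admissible controls on $[0,T]$ is zero.
\item The infimum of \eqref{eq:loss} over elementary controls on $[0,T]$ is zero.
\item $V\preceq U$.
\end{enumerate}
\end{thm}

\begin{remark}
The closure of the reachable set is therefore $\{W:W\preceq U\}$, and for arbitrary targets the infimum of the loss is the squared distance from $V$ to this set. For $d\ge2$ this gives
\[
\inf_\Phi\|\Phi(U)-V\|^2=\int_{\R^d}\operatorname{dist}\big(V(x),C_U\big)^2\,dx,
\]
where $C_U$ is the closed convex cone of letters $y$ with $y(i)\le y(j)$ whenever $u_i\le u_j$ a.e. The integrand is the value of a finite-dimensional isotonic regression.
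\end{remark}

\begin{thm}\label{thm:universal}
Let Assumption \ref{asp} hold and fix $T>0$. Consider the network maps of elementary controls on $[0,T]$, or those of all admissible controls on $[0,T]$.
\begin{enumerate}[\rm(a)]
\item Let $d\ge1$. A continuous map $F:L^2\to L^2$ can be approximated by network maps, uniformly on each compact set, if and only if $F(U)\preceq U$ for every finite family $U$.
\item Let $d\ge2$, and let $K\subset L^2$ be compact with $0\in K$. A continuous map $F:K\to L^2$ is a uniform limit of network maps if and only if it preserves order and $F(0)=0$.
\end{enumerate}
\end{thm}

\begin{remark}
Distinct integrable functions with integral zero are never comparable. Hence, for $d\ge2$, the network approximates \emph{every} continuous operator on a compact set of nonzero inputs with integral zero.
\end{remark}

\begin{remark}\label{rem:sharp}
Assumption \ref{asp} is necessary for Theorem \ref{thm:main}. If it fails for some $\lambda$, then $\Phi(\lambda u)=\lambda\Phi(u)$ for all controls. Take $u\ge0$ nonzero and $\lambda'\ne\lambda$ close to $\lambda$. Then $(u,\lambda'u)\preceq(u,\lambda u)$, but this target cannot be approached. The sign $\kappa$ cannot in general be dropped either. If $\kappa\equiv1$ and $\sigma$ is convex, the mean of two solutions is a supersolution, so every $\Phi$ is convex.
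\end{remark}

We first prove that (iii) is necessary. We then realize the moves (M1) and (M2) by elementary controls, and deduce the two theorems.

\subsection{The obstruction}

\begin{prop}\label{prop:nec}
The set $\{V:V\preceq U\}$ is closed in $(L^2)^S$ and contains $\Phi(U)$ for every admissible control. This does not require Assumption \ref{asp}.
\end{prop}

\begin{proof}
For $d\ge2$ this is the comparison principle. For $d=1$ it is a version, for rough data and coefficients, of the principle in \cite{GVV,GV}. We prove it by corner cutting, a device from total positivity \cite{GM}. Let $\mathcal W$ be the set of words derived from words sampled from $U$, and let $\mathcal C=\{V:V\preceq U\}$.

\textbf{Step 1. Closedness.} If $z^\nu\to z$, then $z^\nu$ refines $z$ for large $\nu$, because strict inequalities persist. So the words of a given length in $\mathcal W$ form a closed set.

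Suppose that $(V(x_1),\dots,V(x_n))\in\mathcal W$ for all $x_1<\dots<x_n$ in a set of full measure. Every Lebesgue point $x$ of $V$ is a limit of points $x'$ of this set with $V(x')\to V(x)$, so $V\in\mathcal C$. Passing to a.e.\ convergent subsequences now shows that $\mathcal C$ is closed.

\textbf{Step 2. Reduction to a smooth problem.} Mollify the step functions of Lemma \ref{lem:step} at a scale much smaller than the mesh. The resulting curve in $\R^S$ runs monotonically along the segments that join the consecutive letters $0,U(x_1),\dots,U(x_n),0$. Every letter refines $0$, and ordered points of a segment can be inserted one after another by (M2). We thus obtain $U^\nu\in\mathcal C\cap C_c^\infty$ with $U^\nu\to U$.

Mollify the coefficients and $f$ as well, subtracting a constant so that $f^\nu(0)=0$. The difference between the new solution and the original solution $m$ satisfies a linear equation with uniformly bounded and uniformly elliptic coefficients. Its source is
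\[
\partial_x\big((\beta^\nu-\beta)\partial_xm\big)-(\alpha^\nu-\alpha)\partial_xm-(\theta^\nu-\theta)m+\kappa^\nu f^\nu(\gamma^\nu m)-\kappa f(\gamma m),
\]
which tends to zero in $L^2(0,T;H^{-1})$ by dominated convergence. The energy estimate gives $\Phi^\nu(U^\nu)\to\Phi(U)$. By Step 1, it suffices to prove that $\Phi^\nu(U^\nu)\in\mathcal C$.

\textbf{Step 3. A difference scheme.} Fix $\nu$ and write the smooth equation as
\[
\partial_tm=\beta\,\partial_x^2m+b\,\partial_xm+g(x,t,m),
\]
where $g(x,t,0)=0$ and $\partial_mg$ is bounded. By Schauder theory \cite{LSU}, the vector $M$ of the $S$ solutions has bounded derivatives of all orders. Let $\tau=T/N$ and $h^2=8\tau\sup\beta$. Start from $z_k=U^\nu(kh)$, $k\in\mathbb Z$, and repeat
\[
y_k=p_k^-z_{k-1}+(1-p_k^--p_k^+)z_k+p_k^+z_{k+1},\qquad z_k^{\rm new}=y_k+\tau g(kh,t,y_k).
\]
Here $p_k^\pm=\tau\beta/h^2\pm\tau b/(2h)$ is evaluated at $kh$ and at the current time $t$, and $g$ acts on each entry. For large $N$ we have $0\le p_k^\pm\le1/4$. One step has Lipschitz constant $1+O(\tau)$ in the supremum norm and truncation error $O(\tau^2)$. After $N$ steps, therefore, $\sup_k|z_k-M(kh,T)|=O(\tau)$.

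Put $z_k^\pm=(1-2p_k^\pm)z_k+2p_k^\pm z_{k\pm1}$. The letters $z_k,z_k^+,z_{k+1}^-,z_{k+1}$ lie in this order on a segment, and $y_k=(z_k^-+z_k^+)/2$. We may thus insert the $z_k^\pm$, delete the $z_k$, insert the $y_k$, and delete the $z_k^\pm$. Moreover $y_k$ refines $z_k^{\rm new}$, since $s\mapsto s+\tau g(x,t,s)$ is increasing and fixes $0$. Each finite subword of the new sequence is therefore derived from a finite subword of the old one. By induction all these subwords lie in $\mathcal W$, and Step 1 gives $M(\cdot,T)\in\mathcal C$.
\end{proof}

\subsection{Elementary control steps}

We now allow a \emph{family} to be any continuous map $U$ from a compact metric space $\mathcal I$ to $L^2$, and we measure distances uniformly over $\mathcal I$. Finite families correspond to $\mathcal I=\{1,\dots,S\}$. Write
\[
U\st V
\]
if, for every $\varepsilon>0$, some elementary control of duration less than $\varepsilon$ brings $U$ within $\varepsilon$ of $V$.

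This relation is closed in $V$. It is also transitive: network maps are Lipschitz, so we can choose the successive controls from last to first. The same argument gives a third rule. Suppose that $\Phi_\tau$ is elementary of duration $\tau$, that $U\st U_\tau$ and $\Phi_\tau(U_\tau)\st V_\tau$, and that $V_\tau\to V$ as $\tau\to0$. Then $U\st V$. Note that $a=p=\gamma=0$ gives the heat flow $e^{\tau\Delta}$, whose kernel we denote by $G_\tau$.

Let $\Gamma$ be the group of increasing homeomorphisms of $\R$ generated by the maps $s\mapsto\lambda s$ with $\lambda>0$ and by the flows of $\dot s=f(cs)$ with $c\ne0$.

\begin{prop}\label{prop:elem}
For every family $U$, we have $U\st\psi U$ if $0\le\psi\in L^\infty(\R^d)$, and $U\st g\circ U$ if $g\in\Gamma$.
\end{prop}

\begin{proof}
Let $\mathcal N$ be a Lipschitz map of $L^2$. As $\tau\to0$, the time-one map of $\partial_sw=\tau\Delta w+\mathcal N(w)$ converges to that of $\partial_sw=\mathcal N(w)$, uniformly on compact sets. This follows from Duhamel's formula and Gr\"onwall's inequality, because $e^{\tau\Delta}$ tends to the identity uniformly on compact sets.

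The control $p(t)=-p_0/\tau$, $a=\gamma=0$ on $[0,\tau]$ thus gives $U\st\exp(p_0e^{-|x|^2})U$. The control $a(t)=a_0/\tau$, $p=\gamma=0$ produces $e^{\tau\Delta}$ followed by a translation, so $U\st U(\cdot-a_0)$. Combining the two, we get $U\st e^\varphi U$ for every $\varphi$ in the span of the translates of $e^{-|x|^2}$. This span is dense in $C_0(\R^d)$, since a finite measure that annihilates it has zero Fourier transform. Every bounded $\psi\ge0$ is a bounded a.e.\ limit of functions $e^\varphi$ with $\varphi\in C_0$, which proves the first claim.

For the second claim, let $r>0$ and $\mu=\tau/r$. Multiply by $\mu$, apply the control $a=p=0$, $\gamma=c/\mu$, $\kappa=\pm1$ for time $\tau$, and divide by $\mu$. The function $w(s)=m(\tau s)/\mu$ solves $\partial_sw=\tau\Delta w\pm rf(cw)$. Letting $\tau\to0$ gives the flow of $\dot s=f(cs)$ at time $\pm r$.
\end{proof}

\subsection{Controlling the values}

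Assumption \ref{asp} enters only through the next proposition.

\begin{prop}\label{prop:trans}
Let Assumption \ref{asp} hold. If $s_1<\dots<s_k$ and $s_1'<\dots<s_k'$ satisfy $s_is_i'>0$ for all $i$, then there are $g_\nu\in\Gamma$ with $g_\nu(s_i)\to s_i'$ for all $i$.
\end{prop}

\begin{proof}
\textbf{Step 1. Reduction to a rank condition.} Let $D=s\,d/ds$. Identify a function $h$ on $\R\setminus\{0\}$ with the vector field $hD$, so that $[g,h]=gDh-hDg$. Put $h_0(s)=f(s)/s$. Both $h_0$ and $Dh_0$ are bounded, and the assumption says that $h_0(\lambda\,\cdot)\ne h_0$ for $\lambda\notin\{0,1\}$.

For a smooth, compactly supported probability density $\rho$, set $h_\rho(s)=\int\rho(r)h_0(e^rs)\,dr$. Let $L$ be the Lie algebra generated by $1$ and all the functions $h_\rho(c\,\cdot)$ with $c\ne0$. Its elements are smooth and bounded. It is invariant under $h\mapsto h(c\,\cdot)$ and under $D=[1,\cdot\,]$.

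The flows of $1$ and $h_0(c\,\cdot)$ belong to $\Gamma$. Each generator of $L$ is a uniform limit of linear combinations of these fields, all of which are bounded and Lipschitz in the variable $\log|s|$. By the Lie--Trotter formula, the flows of the generators are locally uniform limits of elements of $\Gamma$.

The Chow--Rashevskii theorem \cite{AS} states that the flows of a set of complete smooth vector fields generate a transitive group on a connected manifold, provided that their Lie algebra spans every tangent space. We apply it to the convex open set of increasing $k$-tuples with prescribed signs. It remains to prove that
\[
\operatorname{ev}:L\to\R^k,\qquad h\mapsto(h(s_1),\dots,h(s_k)),
\]
is onto for all distinct nonzero $s_1,\dots,s_k$.

\textbf{Step 2. A minimal relation.} Suppose not, and take $k$ minimal. Then the image is a hyperplane $\Pi=\{x:\sum_ic_ix_i=0\}$ with all $c_i\neq0$. It contains $\one=(1,\dots,1)$, so $k\ge2$. If $k=2$, then $h_\rho(cs_1)=h_\rho(cs_2)$ for all $c$ and $\rho$. This gives $h_0(\lambda\,\cdot)=h_0$ with $\lambda=s_2/s_1$, which is excluded. Hence $E=\Pi/\R\one$ has dimension $k-2\ge1$. Let $\pi:L\to E$ be the surjection induced by $\operatorname{ev}$.

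If $\operatorname{ev}h=0$, then for all $g\in L$,
\[
0=\sum_ic_i[g,h](s_i)=\sum_ic_ig(s_i)Dh(s_i).
\]
So $(c_iDh(s_i))_i$ is normal to $\Pi$, that is, $\pi(Dh)=0$. Subtracting a constant from $h$, we see that $\pi(h)=0$ implies $\pi(Dh)=0$. There is therefore a linear map $A$ of $E$ with $\pi(Dh)=A\pi(h)$ for all $h\in L$. Differentiating in $r$ shows that
\begin{equation}\label{eq:shift}
\pi\big(h(e^r\cdot)\big)=e^{rA}\pi(h).
\end{equation}

\textbf{Step 3. The contradiction.} Let $h\in\ker\pi$. By \eqref{eq:shift}, $\varphi(r)=h(e^rs_i)$ does not depend on $i$. Applying \eqref{eq:shift} to $g$ and to $[g,h]$, we find
\[
\big(\varphi'(r)-\varphi(r)A\big)\pi(g)=\pi([g,h])\qquad\text{for all } r\in\R,\ g\in L.
\]
Choose $g$ with $\pi(g)\ne0$ and apply a linear form that equals $1$ at $\pi(g)$. Then $\varphi'-a\varphi$ is constant for some real $a$. Since $\varphi$ is bounded on $\R$, it is constant.

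As $\ker\pi$ has finite codimension, the functions $r\mapsto h(e^rs_1)$ with $h\in L$ form a finite-dimensional space. It consists of bounded functions and is invariant under differentiation. Its complexification is therefore spanned by exponentials $e^{\mathrm i\omega r}$, with $\omega$ in a finite symmetric set $\Xi\subset\R$. Now
\[
[e^{\mathrm i\omega r},e^{\mathrm i\omega'r}]=\mathrm i(\omega'-\omega)e^{\mathrm i(\omega+\omega')r}.
\]
Taking $\omega=\max\Xi$ shows that $\Xi$ has at most one positive element. So all these functions have a common period $r_0>0$. Since $L$ is invariant under $h\mapsto h(-\,\cdot)$, every $h\in L$ satisfies $h(e^{r_0}s)=h(s)$ for both signs of $s$. The same then holds for $h_0$, contrary to the assumption.
\end{proof}

\subsection{Controlling the positions}

Let $P=(x_1,\dots,x_n)$ be distinct points, listed in increasing order if $d=1$. Let $C_k$ be the set of points strictly closer to $x_k$ than to the other points of $P$, and let $\mathcal O$ be a bounded open set containing $P$. For a word $w=(z_1,\dots,z_n)$, define the family
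\[
\langle w,P,\mathcal O\rangle=\sum_kz_k\one_{C_k\cap\mathcal O}.
\]
For a general index space $\mathcal I$, letters are continuous real functions on $\mathcal I$.

\begin{prop}\label{prop:voronoi}
Suppose that, as $r\to0$, the average of $U$ over $B(x_k,r)$ tends to $z_k$ and the average of $|U|$ stays bounded, for each $k$ and uniformly over $\mathcal I$. Then $U\st\langle w,P,\mathcal O\rangle$.

Moreover, $\langle w,P,\mathcal O\rangle\st\langle w,P',\mathcal O'\rangle$ for any other choice of $P'$ and $\mathcal O'$.
\end{prop}

\begin{proof}
Consider the bounded nonnegative multipliers
\[
\psi_r=\frac1{|B(0,r)|}\sum_k\one_{B(x_k,r)},\qquad \chi_\tau=\frac{\one_{\mathcal O}}{\sum_lG_\tau(\cdot-x_l)} .
\]
Since $G_\tau$ is Lipschitz, as $r\to0$ we have, uniformly in $x$,
\[
\chi_\tau\,e^{\tau\Delta}(\psi_rU)\longrightarrow\one_{\mathcal O}\sum_kz_k\frac{G_\tau(\cdot-x_k)}{\sum_lG_\tau(\cdot-x_l)} .
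\]
The $k$-th fraction lies in $[0,1]$ and tends to $\one_{C_k}$ a.e.\ as $\tau\to0$. Choosing $r$ small in terms of $\tau$ and using Proposition \ref{prop:elem}, we obtain the first claim.

The second claim follows from the first whenever $x_k'\in C_k\cap\mathcal O$ for all $k$. In particular we may change $\mathcal O$ freely, and we may pass in both directions between $P$ and any sufficiently close $P'$. The set of all configurations $P$ is connected. For $d=1$ it is convex, and for $d\ge2$ it is the complement in $\R^{nd}$ of finitely many subspaces of codimension $d$. The claim follows.
\end{proof}

We may therefore omit $P$ and $\mathcal O$, and write $U\st w$ and $w\st w'$.

\begin{prop}\label{prop:moves}
Let Assumption \ref{asp} hold and let $\mathcal I=\{1,\dots,S\}$. If $w'$ is derived from $w$, then $w\st w'$. If $d\ge2$, the same holds when $w'$ is a permutation of $w$.
\end{prop}

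\begin{proof}
\textbf{Step 1. Linear operations.} For $d\ge2$, permuting the letters and the points together does not change $\langle w,P,\mathcal O\rangle$. This proves the last statement.

In any dimension, take $x_k=ke_1$ and let $\mathcal O$ be a large ball. Apply Proposition \ref{prop:voronoi} with a new set of points. Omitting $x_k$ deletes a letter, and taking two points in $C_k$ repeats it. Adding the midpoint of $x_k$ and $x_{k+1}$ inserts $(z_k+z_{k+1})/2$. By Proposition \ref{prop:elem} we can also multiply one letter by a positive number. Together, these operations allow us to add to a letter any positive multiple of its right neighbor.

\textbf{Step 2. Replacing $z$ by a letter $y$ that it refines.} By closedness we may use $y+\varepsilon z$ in place of $y$. We may thus assume that $y(i)\le y(j)$ if and only if $z(i)\le z(j)$.

Choose $\Lambda$ so large that the nonzero entries of $\Lambda z$ and $\Lambda y$ exceed, in absolute value, all entries of the other letters. Consider the map that sends each $\Lambda z(i)$ to $\Lambda y(i)$ and fixes $0$ and the entries of the other letters. It is strictly increasing on its finite domain. Multiply $z$ by $\Lambda$, apply this map by Propositions \ref{prop:elem} and \ref{prop:trans}, and divide the resulting letter by $\Lambda$.

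\textbf{Step 3. The move (M2).} Let $y$ be between $z$ and $z'$. Call $i,j\in\{0,\dots,S\}$ equivalent if $z(i)=z(j)$ and $z'(i)=z'(j)$. All the letters below are constant on equivalence classes.

By Step 1, we can pass from $z,z'$ to $z,\xi,z'$ with $\xi=z+\varepsilon z'$. For small $\varepsilon$, the letter $\xi$ refines $z$ and takes distinct values on distinct classes. Replacing $y$ by $y+\varepsilon'\xi$ with $\varepsilon'$ small, which is still between $z$ and $z'$, we may assume that $y$ also takes distinct values on distinct classes. Betweenness gives
\begin{equation}\label{eq:inv}
\xi(i)<\xi(j)\ \text{ and }\ y(i)>y(j)\quad\Longrightarrow\quad z'(i)>z'(j).
\end{equation}

Suppose that $\xi$ and $y$ order the classes differently. Then there are two classes, consecutive in the order of $\xi$, on which they disagree. Use Step 2 to give these two classes a common value in $\xi$, keeping all other comparisons. Then add a small multiple of $z'$. By \eqref{eq:inv}, the two classes are now ordered as in $y$, and no other comparison has changed. So \eqref{eq:inv} still holds, with one disagreement fewer. After finitely many such operations $\xi$ refines $y$, and Step 2 replaces it by $y$.
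\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Clearly (ii) implies (i), and (i) implies (iii) by Proposition \ref{prop:nec}. Assume (iii) and let $\varepsilon>0$. By Lemma \ref{lem:step}, $V$ is within $\varepsilon$ of a step function $V'=\sum_ky_k\one_{Q_k}$, where $y_k$ is the value of $V$ at a Lebesgue point in $Q_k$. If $d=1$ we list the cells in increasing order. Then $V'$ represents the word $w'=(y_k)$, with $P$ the set of centers of the cells.

\textbf{Step 1. We have $U\st w'$.} If $d=1$, then $w'$ is derived from a word $w$ sampled from $U$. Propositions \ref{prop:voronoi} and \ref{prop:moves} give $U\st w\st w'$.

Let $d\ge2$. Choose a nonempty finite set of Lebesgue points of $U$ that contains a point with $u_i>u_j$ for each pair $(i,j)$ for which $u_i\le u_j$ a.e.\ fails. Let $w=(z_1,\dots,z_n)$ list the values of $U$ at these points, so that $U\st w$. By (iii), each letter $y$ of $w'$ satisfies
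\[
z_k(i)\le z_k(j)\ \text{ for all }k\quad\Longrightarrow\quad y(i)\le y(j).
\]
For $0\le i,j\le S$, put $\xi_{ik}(j)=y(i)$ if $z_k(j)\ge z_k(i)$, and $\xi_{ik}(j)=\min_{0\le l\le S}y(l)$ otherwise. Then $\min_k\xi_{ik}(j)\le y(j)$, with equality when $i=j$. Hence, entry by entry,
\begin{equation}\label{eq:maxmin}
y=\max_i\min_k\xi_{ik}.
\end{equation}

We regard any vector indexed by $0,\dots,S$ as a letter by subtracting its entry of index $0$, which changes no comparison. Then $z_k$ refines $\xi_{ik}$. The entrywise minimum and maximum of two vectors are between them. Using copies and permutations, Proposition \ref{prop:moves} therefore lets us evaluate \eqref{eq:maxmin} and append $y$ to the current word. We do this for each letter of $w'$, and then delete all the other letters.

\textbf{Step 2. Using exactly the time $T$.} Represent $w'$ by the family $W$ with points $x_k=2Rke_1$ and with $\mathcal O$ containing all the balls $B(x_k,R)$. Consider the family $(e^{t\Delta}W)_{0\le t\le T}$, indexed by $\{1,\dots,S\}\times[0,T]$. It is continuous in $(x,t)$ for $x$ near $x_k$, and its value $y_k(t)$ at $x_k$ satisfies
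\[
|y_k(t)-y_k|\le2\max_l|y_l|\int_{|x|>R}G_T(x)\,dx .
\]
Fix $R$ so large that $V'_t=\sum_ky_k(t)\one_{Q_k}$ is within $\varepsilon$ of $V'$ for all $t\le T$.

By Proposition \ref{prop:voronoi}, there is a single elementary map $\Phi_2$, of duration $t_2<T/2$, with $\|\Phi_2(e^{t\Delta}W)-V_t'\|<\varepsilon$ for all $t\le T$. By Step 1, there is an elementary map $\Phi_1$, of duration $t_1<T/2$, with $\operatorname{Lip}(\Phi_2)\|\Phi_1(U)-W\|<\varepsilon$. The map $\Phi_2\circ e^{(T-t_1-t_2)\Delta}\circ\Phi_1$ has duration $T$ and brings $U$ within $4\varepsilon$ of $V$. \qed

\subsection{Proof of Theorem \ref{thm:universal}}

Necessity in (a) follows from Proposition \ref{prop:nec}, and in (b) from the comparison principle. We prove sufficiency with elementary controls.

\textbf{Step 1. Proof of (a).} Let $K$ be compact and $\varepsilon>0$. Choose $\eta>0$ so that $\|F(v)-F(u)\|<\varepsilon$ whenever $u\in K$ and $\|v-u\|\le2\eta$. Choose $\tau\in(0,T)$ and a ball $B$ such that $\|\one_Be^{t\Delta}u-u\|\le\eta$ for $u\in K$ and $t\le\tau$.

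The functions $v=\one_Be^{t\Delta}u$, with $u\in K$ and $\tau/2\le t\le\tau$, are uniformly bounded and uniformly Lipschitz on $B$. By the Arzel\`a--Ascoli theorem, there is a finite set $\mathcal E\subset L^2$ such that each of them satisfies
\[
v^-\le v\le v^+,\qquad \|v^+-v^-\|\le\eta,
\]
for some $v^\pm\in\mathcal E$. Theorem \ref{thm:main} gives an elementary map $\Phi$ of duration $T-\tau$ that is within $\varepsilon$ of $F$ on $\mathcal E$. Both $\Phi(v^-)$ and $\Phi(v^+)$ are within $2\varepsilon$ of $F(u)$, and $\Phi(v^-)\le\Phi(v)\le\Phi(v^+)$. Hence $\|\Phi(v)-F(u)\|<4\varepsilon$.

By Proposition \ref{prop:elem}, an elementary map $\Psi$ of some duration $t'<\tau/2$ approximates multiplication by $\one_B$, as closely as we wish, on the compact family $(e^{t\Delta}u)$. We choose it so that $\Phi\circ\Psi\circ e^{(\tau-t')\Delta}$ is within $5\varepsilon$ of $F$ on $K$. This map has duration $T$.

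\textbf{Step 2. Proof of (b).} By (a), it suffices to approximate $F$ on $K$ by a continuous order-preserving map of $L^2$ that fixes $0$. Since $F(K)$ is compact, averaging over the cells of a large, fine grid reduces us to $F=\sum_kF_k\one_{Q_k}$. Here the sum is finite, and each $F_k:K\to\R$ is continuous, preserves order and vanishes at $0$.

Let $\eta>0$. The pairs $(u,v)\in K^2$ with $F_k(u)\ge F_k(v)+\eta$ form a compact set, on which $\|(u-v)_+\|$ is continuous and positive. So for large $\Lambda$,
\[
F_k(u)\le F_k(v)+\eta+\Lambda\|(u-v)_+\|\qquad(u,v\in K).
\]
The function $H_k(u)=\min_{v\in K}\big(F_k(v)+\Lambda\|(u-v)_+\|\big)$ is Lipschitz and order preserving on $L^2$, and $F_k-\eta\le H_k\le F_k$ on $K$. For small $\eta$, the map $\sum_k(H_k-H_k(0))\one_{Q_k}$ is the required approximation. \qed

\section{Control in One Dimension and Positive Braids}\label{sec:braids}

Let $d=1$. Call $U$ \emph{generic} if it is continuous, the graphs of $u_0,\dots,u_S$ meet above only finitely many points, and above each such point exactly two graphs meet and exchange their order.

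The positive braid monoid $B_{S+1}^+$ has generators $\s_1,\dots,\s_S$ and relations
\[
\s_k\s_{k+1}\s_k=\s_{k+1}\s_k\s_{k+1},\qquad \s_k\s_l=\s_l\s_k\quad(|k-l|\ge2).
\]
The \emph{diagram} of a generic family is a pair $(\pi,b)$. Here $\pi$ is the ordering of the graphs near $-\infty$. The element $b\in B_{S+1}^+$ is the product, from left to right, of a factor $\s_k$ for each crossing of the $k$-th and $(k+1)$-th graphs from below. A \emph{reduction} is a finite, possibly empty, sequence of the operations
\[
(\pi,b\,\s_k^2\,b')\to(\pi,bb'),\qquad(\pi,b\,\s_k)\to(\pi,b),\qquad(\pi,\s_kb)\to(\pi\s_k,b).
\]
The factorizations are taken in the monoid, and $\pi\s_k$ is $\pi$ with its $k$-th and $(k+1)$-th elements exchanged.

\begin{thm}\label{thm:braid}
Let Assumption \ref{asp} hold, and let $U$ and $V$ be generic. The infimum of the loss \eqref{eq:loss} is zero if and only if the diagram of $V$ is a reduction of the diagram of $U$.
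\end{thm}

\begin{remark}
The relations preserve length and the three operations decrease it. The criterion can therefore be decided by a finite search.
\end{remark}

\begin{proof}
Call a letter \emph{strict} if its $S+1$ entries are distinct. Strict letters with the same ordering refine each other, so we identify them with orderings. A \emph{chain} is a word of orderings in which neighbors differ by one adjacent transposition. The successive orderings of $U$ form a chain $w_U$. It is sampled from $U$, and every word sampled from $U$ is derived from it. By Theorem \ref{thm:main}, we must decide when $w_V$ is derived from $w_U$.

\textbf{Step 1. Only strict letters are needed.} We follow a given derivation by words of strict letters that refine it letter by letter. This is immediate for (M1). Suppose that $y$ is inserted between $z$ and $z'$, which have strict refinements $\tilde z$ and $\tilde z'$. For small $\varepsilon$, the letter $y+\varepsilon\tilde z$ is strict, refines $y$, and is between $\tilde z$ and $\tilde z'$. The final word refines $w_V$, so it has the same orderings as $w_V$.

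\textbf{Step 2. Translation into braids.} We use the word property of the symmetric group \cite[Theorem 3.3.1]{BB}. Any two shortest chains with the same ends differ by braid relations. Any chain can be turned into a shortest one with the same ends by braid relations and deletions of factors $\s_k^2$.

Let $b(\pi,\pi')$ be the braid of a shortest chain from $\pi$ to $\pi'$. Its length is the number of pairs that $\pi$ and $\pi'$ order differently. Hence an ordering is between $\pi$ and $\pi'$ exactly when it lies on a shortest chain joining them. Assign to a word $(\pi_1,\dots,\pi_n)$ the diagram
\[
\big(\pi_1,\ b(\pi_1,\pi_2)\cdots b(\pi_{n-1},\pi_n)\big).
\]
Repetitions and insertions leave it unchanged. Deleting an interior letter reduces it, by the word property. Deleting an end letter removes a prefix or a suffix. So a derivation gives a reduction.

Conversely, a braid relation replaces a shortest subchain by another with the same ends. It is realized by deleting the interior letters and inserting the new ones in order. Each of the three reducing operations is a deletion of letters from a chain. So a reduction gives a derivation.
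\end{proof}

The next result shows that learnability cannot be tested on a bounded number of samples at a time. For $d\ge2$, by contrast, pairs suffice.

\begin{prop}
Let Assumption \ref{asp} hold. For every $S\ge3$ there is a task with $S$ positive samples for which the infimum of the loss is positive, but becomes zero when any one sample is removed.
\end{prop}

\begin{proof}
We use three classical facts about braids \cite{KT}. The positive monoid embeds in the braid group. Any braid becomes positive after multiplication by a high power of the full twist $\Theta$, which is a positive pure braid. The standard pure braids $A_{1S},\dots,A_{S-1,S}$, in which the last strand encircles one other strand, are free generators of a free group.

The iterated commutator $c=[\dots[[A_{1S},A_{2S}],A_{3S}],\dots,A_{S-1,S}]$ is thus nontrivial. It has exponent sum zero, and it becomes trivial when any strand is removed. For large $N$, the braids $\Theta^N$ and $\Theta^Nc$ are positive, distinct and of equal length. Draw them as generic families $U$ and $V$ of positive $L^2$ functions with the same ordering near $-\infty$. A nonempty reduction decreases length, so the diagram of $V$ is not a reduction of that of $U$. After any one sample is removed, the two diagrams coincide.
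\end{proof}

Sturm's condition is insufficient even for a binary classifier defined on all of $L^2$. Consider five functions $a_0,a_1,b_0,b_1,b_2$ that vanish outside $[0,6]$. On $(k-1,k)$, for $k=1,\dots,6$, set
\[
a_i=\begin{cases}3,&k\equiv i\pmod2,\\1,&\text{otherwise},\end{cases}\qquad
b_j=\begin{cases}2,&k\equiv j\pmod3,\\4,&\text{otherwise}.\end{cases}
\]
Let $m_k$ denote the average of $m$ over $(k-1,k)$, and define
\[
F(m)=\Big(\max\{\min(m_1,m_3,m_5),\min(m_2,m_4,m_6)\}-2\Big)_+\one_{(0,1)}.
\]
This operator is continuous, preserves order and fixes $0$, and $F(u)-F(v)$ never changes sign. It sends each $a_i$ to $\one_{(0,1)}$ and each $b_j$ to $0$.

\begin{prop}
For every admissible control, $\min_i\Phi(a_i)\le\max_j\Phi(b_j)$ a.e. In particular, the loss on these five samples, with targets given by $F$, is at least $1/2$.
\end{prop}

\begin{proof}
The argument is in the spirit of the obstructions to planar monotone Boolean circuits in \cite{Mc,BeBu}. Say that a letter $z$ carries the label $k\in\{1,\dots,6\}$ if its entry for $a_k$ exceeds its entry for $b_k$, with indices taken modulo $2$ and $3$ respectively. The six labels correspond to the six pairs $(a_i,b_j)$.

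Call a word \emph{separated} if some label is absent from it, or if each letter carries at most one label and the labels appear in nondecreasing order. On $(k-1,k)$ the inputs carry only the label $k$, so all sampled words are separated.

The move (M1) preserves separation. In (M2), each label of the inserted letter $y$ is carried by one of its two neighbors. Separation could thus fail only if all labels are present, the neighbors carry $k$ and $k+1$, and $y$ carries both. In that case
\[
y(a_k)>y(b_{k+1})\quad\text{or}\quad y(a_{k+1})>y(b_k).
\]
Either inequality is a third label, which neither neighbor carries. This is impossible.

Hence no derived word contains a letter with all six labels, and Proposition \ref{prop:nec} gives the first claim. The second follows because $(a-1)^2+b^2\ge1/2$ whenever $a\le b$.
\end{proof}

If these inputs and targets are multiplied by $\one_{(0,1)}(x_2)$ and regarded as functions on $\R^2$, the infimum of the loss is zero by Theorem \ref{thm:main}.

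\section{Exact Control of Parabolic Equations}\label{sec:exact}

We return to arbitrary $d\ge1$. The function $f$ acts on vectors entry by entry.

\begin{thm}\label{thm:exact}
Let Assumption \ref{asp} hold, let $V\preceq U$, and let $\Omega\subset\R^d$ be compact. Suppose that $V$ is $C^2$ near $\Omega$ and that
\begin{equation}\label{eq:span}
\operatorname{span}\big\{V(x),\ \partial_1V(x),\dots,\partial_dV(x),\ f(cV(x)):c\in\R\big\}=\R^S\qquad\text{for all }x\in\Omega.
\end{equation}
Then, for all $T,\varepsilon>0$, there is an admissible control on $[0,T]$ with $\beta=I$ such that
\[
\Phi(U)=V\ \text{ on }\Omega,\qquad\|\Phi(U)-V\|<\varepsilon .
\]
\end{thm}

\begin{remark}
For ReLU with $\delta<0$, condition \eqref{eq:span} is generic. The functions $c\mapsto f(cs)$, $s\ne0$, have their kinks at different points and are therefore linearly independent. So the vectors $f(cz)$ span the space of all $y$ with $y(i)=y(j)$ whenever $z(i)=z(j)$, $0\le i,j\le S$. There are finitely many such spaces, and \eqref{eq:span} holds if $V$ is transverse to all of them. For smooth $V$, Sard's theorem gives this after adding almost any constant vector near $\Omega$. In particular, if $d\ge2$ and $0,u_1,\dots,u_S$ are pairwise incomparable, an open dense set of smooth targets is interpolated exactly on $\Omega$.
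\end{remark}

\begin{proof}
By compactness there are numbers $c_1,\dots,c_J$ and $\rho>0$, and a cutoff $\chi\in C_c^\infty$ equal to $1$ near $\Omega$, with the following properties. The function $V$ is $C^2$ near $\Sigma=\operatorname{supp}\chi$. Whenever $x\in\Sigma$ and $|z-V(x)|+|q-\nabla V(x)|\le\rho$, the linear map
\begin{equation}\label{eq:onto}
(\alpha,\theta,\kappa_1,\dots,\kappa_J)\longmapsto-q\alpha-\theta z+\sum_j\kappa_jf(c_jz)
\end{equation}
is onto $\R^S$. Its least-norm right inverse is continuous in $(z,q)$, hence bounded on this compact set.

Let $X=L^2\cap C_b^1$, with values in $\R^S$ and the sum of the two norms. Put $\mathcal Rw=2\nabla\chi\cdot\nabla w+(\Delta\chi)w$. If $w$ solves the heat equation and $\zeta=\zeta(t)$ is Lipschitz, then
\begin{equation}\label{eq:cut}
(\partial_t-\Delta)\big((1-\zeta\chi)w\big)=-\zeta'\chi w+\zeta\mathcal Rw .
\end{equation}

\textbf{Step 1. A reference trajectory.} For $t_0\le t\le T$, let
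\[
M_0(t)=\chi V+(1-\chi)e^{(t-t_0)\Delta}V .
\]
Its forcing $(\partial_t-\Delta)M_0=-\Delta(\chi V)+\mathcal Re^{(t-t_0)\Delta}V$ is supported in $\Sigma$. As $s\to0$, we have $e^{s\Delta}V\to V$ in $L^2$ and in $C^1(\Sigma)$. We can therefore fix $t_0\in(0,T)$, close to $T$, so that the forcing is bounded by some constant $C_1$, and
\[
|M_0-V|+|\nabla M_0-\nabla V|\le\rho/2\ \text{ on }\Sigma,\qquad\|M_0(T)-V\|<\varepsilon/2 .
\]
A \emph{plan} on $[t',t'']\subset[t_0,T]$ is a solution $M\in C([t',t''];L^2)$ of $(\partial_t-\Delta)M=Z$, where $Z$ is supported in $\Sigma$, $|Z|\le C_1+1$, and $|M-V|+|\nabla M-\nabla V|\le\rho$ on $\Sigma$.

\textbf{Step 2. Following a plan.} We claim that for every plan and every $\eta>0$, some control with $\beta=I$ carries $M(t')$ to $M(t'')+r$ with $\|r\|_X<\eta$. We also claim that its coefficients are bounded independently of the plan and of $\eta$.

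The proof is the classical chattering argument. By \eqref{eq:onto},
\[
Z=-\alpha\cdot\nabla M-\theta M+\sum_j\kappa_jf(c_jM),
\]
with measurable, uniformly bounded coefficients supported in $\Sigma$. Divide $[t',t'']$ into $NJ$ equal intervals. Keep $\alpha$ and $\theta$, and use $\gamma=c_j$, $\kappa=J\kappa_j$ on the intervals whose number is $j$ modulo $J$. Write the resulting equation as $(\partial_t-\Delta)m=\mathcal N_N(m)$. The functions $E_N=\mathcal N_N(M)-Z$ are uniformly bounded, are supported in $\Sigma$, and tend to zero weakly-$*$ in $L^\infty$.

Let $\mathcal K$ be the Duhamel operator of the heat equation on $[t',t'']$. The heat kernel and its gradient are integrable on $\R^d\times(0,T)$. Hence $\mathcal KE_N$ and $\nabla\mathcal KE_N$ are equicontinuous and tend to zero pointwise. They also have a common Gaussian bound in $x$. It follows that $\sup_t\|\mathcal KE_N(t)\|_X\to0$.

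The solution with initial value $M(t')$ is $M+r$, where
\[
r=\mathcal K\big(\mathcal N_N(M+r)-\mathcal N_N(M)\big)+\mathcal KE_N .
\]
The term in parentheses is supported in $\Sigma$ and is Lipschitz in $r$ from $X$ to $L^\infty$, uniformly in $N$. For $g$ supported in $\Sigma$ and $s\le T$, we have $\|e^{s\Delta}g\|_X\le Cs^{-1/2}\|g\|_\infty$. The contraction principle, with an exponential weight in time, gives $\sup_t\|r(t)\|_X\le C\sup_t\|\mathcal KE_N(t)\|_X$. This proves the claim.

\textbf{Step 3. Removing the errors.} Let $t_n=T-2^{-n}(T-t_0)$ and $\eta_n=4^{-n}\eta$, where $\eta>0$ is small. By Step 2, choose a control on $[t_0,t_1]$ that carries $V=M_0(t_0)$ to within $\eta_1/2$ of $M_0(t_1)$ in $X$.

For this fixed control, the difference of two solutions solves a heat equation with bounded lower-order terms. By the energy estimate and interior regularity \cite{LSU}, its $X$ norm at time $t_1$ is at most a constant times its $L^2$ norm at time $t_0$. Theorem \ref{thm:main}, applied on $[0,t_0]$, therefore gives a control for which the solution $m$ starting from $U$ satisfies
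\[
m(t_1)=M_0(t_1)+r_1,\qquad\|r_1\|_X<\eta_1 .
\]

Suppose that $m(t_n)=M_{n-1}(t_n)+r_n$ with $\|r_n\|_X<\eta_n$. On $[t_n,T]$, define
\[
M_n=M_{n-1}+(1-\zeta_n\chi)e^{(t-t_n)\Delta}r_n,\qquad\zeta_n(t)=\min\Big\{1,\frac{t-t_n}{t_{n+1}-t_n}\Big\}.
\]
The added term has $X$ norm at most $C\eta_n$. By \eqref{eq:cut}, its forcing is supported in $\Sigma$ and bounded by $C2^n\eta_n$. Here $C$ depends only on $\chi$ and $T-t_0$. Both bounds are summable, so for small $\eta$ every $M_n$ is a plan. Since $M_n(t_n)=m(t_n)$, Step 2 extends the control to $[t_n,t_{n+1}]$ in such a way that
\[
m(t_{n+1})=M_n(t_{n+1})+r_{n+1},\qquad\|r_{n+1}\|_X<\eta_{n+1}.
\]

The resulting control is bounded on $[0,T)$. It is therefore admissible, and $m(t_n)\to m(T)$ in $L^2$. On $\{\chi=1\}$ we have $M_n(t_{n+1})=V$, so $m(T)=V$ there. Finally, $\|m(T)-M_0(T)\|\le C\sum_n\eta_n<\varepsilon/2$ for small $\eta$.
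\end{proof}

\section{Conclusion}

We have characterized the tasks that the scalar parabolic network \eqref{eq:pde} can learn to arbitrary accuracy. For $d\ge2$, the only constraint is the partial order of the inputs and the zero function. For $d=1$, it is the braid that they form. The answer is the same for all times and all activations satisfying Assumption \ref{asp}, and it does not change when all coefficients are trained in place of $d+2$ scalars and a sign.

The results are qualitative. Each control is bounded, but its size depends on the task and the accuracy, so we do not compute the minimum under the fixed bounds imposed in \cite{BTW}. Exact interpolation is proved on compact sets and not on all of $\R^d$. We also leave open the size of the controls needed for a given accuracy, and the classification for activations with a scaling symmetry, such as ReLU and $\tanh$ with $\delta=0$.

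\end{document}
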